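\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\begin{document}

\title{A Short Proof of the Error Bound for Matrix-Vector Multiplication With MTBDDs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Error Bound for MTBDD Multiplication}
\institute{}
\maketitle

\begin{abstract}
Multi-terminal binary decision diagrams (MTBDDs) with floating-point leaves are exposed to two kinds of error: arithmetic is rounded, with relative error at most $\varepsilon$, and leaves are merged, with absolute error at most $\delta$. In this model, Brand, Quist, van Dijk and Laarman bounded the componentwise error of matrix-vector multiplication on $n$ variables to first order in $\varepsilon$. We give a simpler proof of their theorem. The total size of the errors made by the individual operations satisfies one linear inequality, and solving it gives the bound. There is no error recurrence to solve and no product of rounding factors to expand. The resulting bound is explicit whenever $(n+1)\varepsilon<1$, and the bound for probabilistic and quantum systems follows at once.
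\end{abstract}

\section{Introduction}

A probabilistic or quantum system on $n$ bits evolves by multiplying a vector $V$ of length $2^n$ with a matrix $M$. Decision diagrams (DDs) can make this feasible by storing repeated parts of $M$ and $V$ only once. Since rounding separates values that ought to be equal, implementations identify values that lie within a threshold $\delta$ of each other. This restores sharing, at the price of a second source of error.

Brand, Quist, van Dijk and Laarman~\cite[Thm.~1]{brand} determined the combined effect for multi-terminal binary decision diagrams (MTBDDs). If each operation has relative rounding error at most $\varepsilon$, then each entry of $MV$ is computed to within
\begin{equation}\label{eq:original}
 (n+1)\varepsilon C+\delta2^{n+1}+O(\varepsilon^2)+O(\delta\varepsilon2^n),
 \qquad C=\max_i\sum_j|M_{i,j}V_j|.
\end{equation}
Their proof follows each error through all later operations. It introduces an arithmetic of sets of perturbations, sets up a recurrence over dyadic blocks of indices, passes to its closed form, and then bounds and expands the resulting powers of $1+\varepsilon$.

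These steps can be avoided. Let $E$ be the sum of the magnitudes of the errors made by the individual operations behind one output entry. That entry is wrong by at most $E$. There are $2^{n+1}-1$ operations, arranged in $n+1$ layers, and the numbers being rounded in any one layer have total magnitude at most $C+E$. Hence
\[
 E\le(n+1)\varepsilon\,(C+E)+(2^{n+1}-1)\delta,
\]
and it only remains to solve for $E$. Appendix~\ref{app:main} gives this argument in full.

Working in the error model of~\cite{brand}, with $(n+1)\varepsilon<1$, we obtain the following.
\begin{enumerate}
\item An explicit bound for arbitrary real or complex inputs, which implies~\eqref{eq:original} (Theorem~\ref{thm:main}).
\item The corresponding bound for probabilistic and quantum systems (Corollary~\ref{cor:pq}).
\item As a by-product, a bound with $2s-1$ in place of $2^{n+1}-1$, provided that the rows of $M$ have at most $s$ non-zero entries and operations with a zero operand are exact (Corollary~\ref{cor:sparse}).
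\end{enumerate}
The condition on $\varepsilon$ costs nothing in~\eqref{eq:original}, which is an expansion for small $\varepsilon$. For completeness, Appendix~\ref{app:all} also recovers the intermediate estimate of~\cite{brand} that holds for every $\varepsilon$.

\section{Preliminaries}

This section fixes the algorithm, describes where its errors arise, and reviews the earlier work on which our argument draws.

\subsection{MTBDDs}

An MTBDD~\cite{fujita} stores a vector indexed by $\{0,1\}^n$ as an acyclic graph with numbers at its leaves. Fixing the first variable to $b$ gives the half $V[b]$ of a vector $V$. If the diagram skips that variable, both halves are the same. Likewise, $M[ab]$ is the quadrant of a matrix $M$ with first row bit $a$ and first column bit $b$. The routine \textsc{MakeNode} joins two halves without changing any value, and \textsc{MakeLeaf} turns a number into a leaf. The routine \textsc{Plus} adds two vectors, so that each entry of its result comes from one addition followed by \textsc{MakeLeaf}.

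Algorithm~\ref{alg:mult} multiplies by means of the block identity
\[
 (MV)[a]=M[a0]\,V[0]+M[a1]\,V[1].
\]
It is the algorithm analyzed in~\cite{brand}.\footnote{We follow the block formula and the analysis of~\cite{brand}, in which all $2^n$ products of a row are added in pairs. The pseudo-code printed there leaves the level $n$ implicit and interchanges $R_{01}$ and $R_{10}$ in the calls to \textsc{Plus}.} Any call of \textsc{Multiply} or \textsc{Plus} may be answered from a cache of earlier calls with the same arguments.

\begin{algorithm}[t]
\lIf{$n=0$}{\Return \textnormal{\textsc{MakeLeaf}}$(M\cdot V)$}
\For{$a,b\in\{0,1\}$}{
  $R_{ab}\gets\textsc{Multiply}(M[ab],V[b],n-1)$\;
}
\Return $\textsc{MakeNode}\bigl(\textsc{Plus}(R_{00},R_{01}),\,\textsc{Plus}(R_{10},R_{11})\bigr)$\;
\caption{\textsc{Multiply}$(M,V,n)$, with cache accesses omitted.}
\label{alg:mult}
\end{algorithm}

\subsection{Rounding and Merging in DDs}

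A floating-point sum or product is first rounded. \textsc{MakeLeaf} may then replace it by the value of an existing leaf at distance at most $\delta$. We count these steps together as one \emph{operation}. Its \emph{local error} is the stored value minus the exact sum or product of the operands it actually received. The local error thus excludes any error already present in those operands.

\subsection{Numerical Stability of Summation}

Writing the error of a computed sum as the sum of its local errors is classical; see Higham~\cite{higham93} and \cite[Eqs.~(4.2), (4.3)]{higham02}. For $\delta=0$, Theorem~\ref{thm:main} is the familiar bound for an inner product evaluated by pairwise summation, which is usually derived by estimating products of rounding factors~\cite[Chs.~3, 4]{higham02}. Models with both a relative and an absolute error are standard in the study of underflow~\cite{demmel}.

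The closest arguments we know concern summation trees without merging. Hallman and Ipsen express the error at a vertex through the local errors below it, and bound the exact partial sums using the height of the tree~\cite[Lemmas~2.6, 2.2]{hallman}. Their deterministic bound~\cite[Thm.~2.4]{hallman} is obtained from products of rounding factors. Lange and Rump~\cite{lange} work with the total magnitude of the local errors, and remove higher-order terms under more specific assumptions on rounding. We claim none of these ingredients as new. Our contribution is to apply the height count to the \emph{computed} values, so that one inequality handles rounding and merging together. The proof uses no result from these papers.

On the DD side, Bryant~\cite{bryant} bounds rounding errors in weighted model counting with non-negative weights, while Quist, Coopmans and Laarman~\cite{quist} avoid rounding for Clifford+$T$ circuits by using exact representations.

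\section{Error Analysis}

We now state the error model and the bounds, examine how tight they are, and derive a safe choice of $\delta$. The proofs of the bounds are in Appendix~\ref{app:proofs}.

\subsection{Framework}\label{sec:framework}

We adopt the assumptions of~\cite[Sec.~3.1]{brand}. The inputs are exact real or complex numbers, and $\varepsilon,\delta\ge0$.
\begin{enumerate}
\item Rounding turns an exact sum or product $z$ into $z(1+\theta)$, with $|\theta|\le\varepsilon$.
\item \textsc{MakeLeaf} turns a value $a$ into $a+\lambda$, with $|\lambda|\le\delta$.
\end{enumerate}
An operation therefore stores $z+e$, where the local error $e=z\theta+\lambda$ satisfies
\begin{equation}\label{eq:local}
 |e|\le\varepsilon|z|+\delta.
\end{equation}

\subsection{Error Bounds}

Write $y=MV$ for the exact product and $\hat y$ for the output of Algorithm~\ref{alg:mult}. Let $C$ be as in~\eqref{eq:original}. Since a row has $2^n$ terms, $C\le2^nc_Mc_V$, where $c_M=\max_{i,j}|M_{i,j}|$ and $c_V=\max_j|V_j|$.

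\begin{theorem}[explicit form of {\cite[Thm.~1]{brand}}]\label{thm:main}
Let $M$ be a $2^n\times2^n$ matrix and $V$ a vector of length $2^n$. In the model of Section~\ref{sec:framework}, if $(n+1)\varepsilon<1$, then for every $i$,
\begin{equation}\label{eq:main}
 |\hat y_i-y_i|\le\frac{(n+1)\varepsilon C+(2^{n+1}-1)\delta}{1-(n+1)\varepsilon}.
\end{equation}
In particular, the bound~\eqref{eq:original} holds: for $(n+1)\varepsilon\le\frac12$,
\begin{equation}\label{eq:expanded}
 |\hat y_i-y_i|\le(n+1)\varepsilon C+\delta2^{n+1}
 +2(n+1)^2C\,\varepsilon^2+4(n+1)\,\delta\varepsilon2^n.
\end{equation}
\end{theorem}

\begin{corollary}[explicit form of {\cite[Cor.~1]{brand}}]\label{cor:pq}
If $M$ is stochastic and $V$ is a probability distribution, or if $M$ is unitary and $V$ has unit $\ell_2$-norm, then Theorem~\ref{thm:main} holds with $1$ in place of $C$.
\end{corollary}

In our proof, the factor $2^{n+1}-1$ simply counts the operations that can make an error. It drops when some operations are known to be exact.

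\begin{corollary}[sparse case of Theorem~\ref{thm:main}]\label{cor:sparse}
In the setting of Theorem~\ref{thm:main}, suppose that every operation with a zero operand has local error zero, and that each row of $M$ has at most $s\ge1$ non-zero entries. Then~\eqref{eq:main} holds with $2s-1$ in place of $2^{n+1}-1$.
\end{corollary}

\subsection{Adversarial Instance for the Remainder Terms}

The constants of the two remainder terms in~\eqref{eq:expanded} depend on $n$, and the first also depends on $C$. The same is true in~\cite{brand}, where~\eqref{eq:original} abbreviates the expansion of
\begin{equation}\label{eq:all}
 \bigl((1+\varepsilon)^{n+1}-1\bigr)C+\delta\sum_{j=0}^n2^j(1+\varepsilon)^j.
\end{equation}
This dependence comes from the model itself. Let every entry of $M$ be $p\ge0$ and every entry of $V$ be $1$, so that $C=2^np$. Take $\theta=\varepsilon$ and $\lambda=\delta$ in every operation. Each multiplication stores $(1+\varepsilon)p+\delta$, and each of the $n$ layers of additions applies the map $t\mapsto2(1+\varepsilon)t+\delta$. The error is then exactly~\eqref{eq:all}, which is at least
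\[
 (n+1)\varepsilon C+(2^{n+1}-1)\delta+\tbinom{n+1}{2}C\,\varepsilon^2+n\,\delta\varepsilon2^n.
\]
So both coefficients in the numerator of~\eqref{eq:main} are optimal in the model. For $n\ge1$, the last two terms here match those of~\eqref{eq:expanded} up to a factor $8$. We do not claim that a particular floating-point format realizes these choices of $\theta$ and $\lambda$.

If $n$ is fixed and $\varepsilon\to0$, the last term of~\eqref{eq:expanded} can even be omitted. Indeed, once $(n+1)\varepsilon\le2^{-n-1}$, the coefficient of $\delta$ in~\eqref{eq:main} is at most $2^{n+1}$.

\subsection{Parameter Suggestions}

Because~\eqref{eq:main} has no hidden terms, it gives a version of the threshold rule in~\cite[Sec.~3.4]{brand} that is valid to all orders. Consider one multiplication in the setting of Corollary~\ref{cor:pq}, and a tolerance $\tau>0$. Every entry has error at most $\tau$ if
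\[
 0\le\delta\le\frac{\tau-(1+\tau)(n+1)\varepsilon}{2^{n+1}-1}.
\]
Under the further assumptions of Corollary~\ref{cor:sparse}, the denominator becomes $2s-1$. For a two-qubit gate one can take $s=4$, whatever the value of $n$.

\section{Conclusion}

\paragraph{Summary}
The error bound of Brand et al.\ follows from adding up the local errors and solving one linear inequality. Its two coefficients have a direct meaning: $n+1$ is the number of layers of operations behind an output entry, and $2^{n+1}$ bounds the number of those operations.

\paragraph{Future Work}
The argument relies on intermediate results only being added, so that each local error reaches the output with coefficient one. Edge-weighted DDs also multiply and divide intermediate results. It would be useful to know whether a suitably weighted total of their local errors satisfies a similar inequality.

\appendix
\section{Proofs}\label{app:proofs}

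The first two subsections contain the whole proof of Theorem~\ref{thm:main}. The other two treat the corollaries and arbitrary $\varepsilon$.

\subsection{Notation}

Fix a row $i$. Algorithm~\ref{alg:mult} obtains $\hat y_i$ by one multiplication if $n=0$, and otherwise by adding the results for the two halves of the row. The operations behind $\hat y_i$ thus form a complete binary tree with $n+1$ layers and $2^{n+1}-1$ vertices. The bottom layer computes the products $M_{i,j}V_j$, and every other vertex adds the values stored by its two children. A cached result stands for the operations that first produced it, which are counted again at each use.

For a vertex $v$, let $z_v$ be the exact result on its actual operands, and let $z_v+e_v$ be the value it stores. Put $E=\sum_v|e_v|$.

\subsection{Proof of the main theorem}\label{app:main}

An addition passes on the sum of its operands together with its own local error. Therefore
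\begin{equation}\label{eq:subtree}
 z_v=\sum_{j\text{ in the subtree of }v}M_{i,j}V_j\;+\sum_{w\text{ strictly below }v}e_w.
\end{equation}
At the root this gives $\hat y_i-y_i=\sum_ve_v$, so $|\hat y_i-y_i|\le E$.

The vertices of one layer have disjoint subtrees, so by~\eqref{eq:subtree} their values $|z_v|$ add up to at most $C+E$. Summing~\eqref{eq:local} over all vertices now yields
\begin{equation}\label{eq:key}
 E\le(n+1)\varepsilon\,(C+E)+(2^{n+1}-1)\delta.
\end{equation}
Solving for $E$ gives~\eqref{eq:main}. Finally, \eqref{eq:expanded} follows from $1/(1-x)\le1+2x$ for $x=(n+1)\varepsilon\in[0,\frac12]$.\qed

\subsection{Proofs of the corollaries}

For Corollary~\ref{cor:pq} we need $C\le1$. In the probabilistic case, $|M_{i,j}|\le1$ gives $\sum_j|M_{i,j}V_j|\le\sum_j|V_j|=1$. In the quantum case, row $i$ of $M$ and the vector $V$ both have unit $\ell_2$-norm, so $\sum_j|M_{i,j}V_j|\le1$ by the Cauchy--Schwarz inequality.\footnote{The argument in~\cite[App.~A]{brand} passes through $C\le\max_j|V_j|$. That step fails for the Hadamard gate and $V=(1,1)^{\intercal}/\sqrt2$, where $C=1$. The conclusion $C\le1$ is unaffected.}\qed

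\medskip
For Corollary~\ref{cor:sparse}, call a vertex \emph{live} if its subtree contains an index $j$ with $M_{i,j}\ne0$. By the assumption on zero operands, all other vertices store exactly $0$. Hence $e_v\ne0$ is possible only at a live multiplication or at an addition with two live children. There are at most $s$ of the former. The latter are the branching points of a tree with at most $s$ leaves, so there are at most $s-1$ of them. Summing~\eqref{eq:local} over these vertices alone gives~\eqref{eq:key} with $2s-1$ in place of $2^{n+1}-1$.\qed

\subsection{Arbitrary precision}\label{app:all}

Although Theorem~\ref{thm:main} does not need it, the same reasoning bounds the error by~\eqref{eq:all} for every $\varepsilon\ge0$. Number the layers $0,\dots,n$ from the bottom, and let $E_k$ be the sum of $|e_v|$ over the layers numbered less than $k$. By~\eqref{eq:subtree}, the $2^{n-k}$ values $|z_v|$ of layer $k$ add up to at most $C+E_k$. Thus~\eqref{eq:local} gives
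\[
 C+E_{k+1}\le(1+\varepsilon)(C+E_k)+2^{n-k}\delta.
\]
Starting from $E_0=0$, we obtain
\[
 C+E_{n+1}\le(1+\varepsilon)^{n+1}C+\delta\sum_{k=0}^n2^{n-k}(1+\varepsilon)^{n-k}.
\]
Since $|\hat y_i-y_i|\le E=E_{n+1}$, the error is at most~\eqref{eq:all}.\qed

\end{document}
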